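\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{A Universal Maximal Inequality for Random Matrix Products\\ and the Chaos of Randomly Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dotsc$ be independent, identically distributed real $d\times d$ matrices, and let $x_n=X_nx_{n-1}$, where $x_0$ is an independent standard Gaussian vector. Writing $\rho$ for the spectral radius, we prove that
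\[
\PP\bigl(\|x_n\|<\eps\,\rho(X_n\dotsm X_1)\text{ for some }n\bigr)\le e\,d\,\eps\log(1/\eps),\qquad 0<\eps\le e^{-2}.
\]
No moment, irreducibility or invertibility condition is imposed on the matrices. For $d\eps\le1$ the bound is optimal up to a factor of order $\log(1/\eps)$. It fails if $\rho$ is replaced by the norm, and it fails for stationary ergodic sequences.

We then consider Bernoulli switching, with positive probabilities, among finitely many nonsingular matrices. We show that almost every switching law scrambles Lebesgue-almost every pair of initial states, in the sense of Li and Yorke, if and only if the top Lyapunov exponent is zero and some product of the matrices has spectral radius less than one.
\end{abstract}

\section{Introduction}\label{sec1}

A switched linear system can bring a state close to the origin in two ways. The product of the matrices applied so far may have only small eigenvalues. Alternatively, the state may lie near a direction which this product contracts while it expands others. Dai, Huang, Huang and Xiao \cite{DHHX} used the first mechanism to produce chaos of Li--Yorke type \cite{LY}. A well-chosen switching law can also use the second, by moving the contracted direction through the whole state space.

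We show that independent random switching is very unlikely to gain much from the second mechanism, however long it runs. The estimate depends on the system only through its dimension. It allows us to decide which randomly switched systems scramble almost all pairs of states.

\subsection{Basic notions}\label{sec1.1}

Fix real $d\times d$ matrices $S_1,\dotsc,S_K$. A \emph{switching law} is a map $\sigma\colon\mathbb{N}\to\{1,\dotsc,K\}$. It selects from the linear inclusion $x_n\in\{S_1,\dotsc,S_K\}x_{n-1}$ the trajectories
\begin{equation}\label{eq1.1}
x_n=P_nx_0,\qquad P_n=S_{\sigma(n)}\dotsm S_{\sigma(1)},\qquad P_0=I.
\end{equation}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\rho(A)$ is the spectral radius of $A$. A word $(k_1,\dotsc,k_m)$ is \emph{stable} if $\rho(S_{k_m}\dotsm S_{k_1})<1$. Repeating a stable word periodically drives every state to zero exponentially fast.

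\begin{defn}\label{def1.1}
Under a given law $\sigma$, a pair $(x_0,y_0)$ with trajectories $(x_n)$ and $(y_n)$ is \emph{asymptotic} if $\|x_n-y_n\|\to0$, \emph{separated} if $\inf_n\|x_n-y_n\|>0$, and \emph{scrambled} if
\[
\liminf_{n\to\infty}\|x_n-y_n\|=0\quad\text{and}\quad\limsup_{n\to\infty}\|x_n-y_n\|=\infty .
\]
The law $\sigma$ is \emph{chaotic} \cite{DHHX} if every pair of distinct states is scrambled. It is \emph{almost everywhere chaotic} if Lebesgue-almost every pair is scrambled.
\end{defn}

For nonsingular matrices, \cite[Theorem~1.2]{DHHX} shows that the chaotic laws are residual whenever there are a stable word and a word which expands all nonzero vectors. On the other hand, they form a null set for every ergodic measure that has a nonzero Lyapunov exponent \cite[Proposition~2.5]{DHHX}. When that exponent is negative, the obstruction may consist of a single line of initial states. For random laws it is therefore natural to disregard null sets of pairs as well.

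By \emph{Bernoulli switching} we mean that the letters $\sigma(n)$ are independent, with $\PP(\sigma(n)=k)=p_k>0$ for each $k$. The \emph{top Lyapunov exponent} $\lambda$ is the almost sure limit of $\frac1n\log\|P_n\|$. Bernoulli switching is a special case of the system
\begin{equation}\label{eq1.2}
x_n=P_nx_0,\qquad P_n=X_n\dotsm X_1,\qquad P_0=I,
\end{equation}
where the $X_n$ are independent and identically distributed (i.i.d.), with an \emph{arbitrary} distribution on $\R^{d\times d}$.

\subsection{Main statements}\label{sec1.2}

For a random vector $x_0$ and $0<s<1$, put
\[
I_s(x_0)=\sup_{\|v\|=1}\E\,|\langle v,x_0\rangle|^{-s}\in(0,\infty].
\]
This quantity measures how much $x_0$ concentrates near hyperplanes.

\begin{theorem}\label{thm1.2}
In System \eqref{eq1.2}, let $x_0$ be independent of the i.i.d.\ sequence $(X_n)$. Then for all $0<s<1$ and $\eps>0$,
\begin{equation}\label{eq1.3}
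\PP\bigl(\|x_n\|<\eps\,\rho(P_n)\text{ for some }n\ge0\bigr)\le d\,I_s(x_0)\,\eps^{s}.
\end{equation}
If $x_0$ is a standard Gaussian vector and $0<\eps\le e^{-2}$, this probability is at most $e\,d\,\eps\log(1/\eps)$.
\end{theorem}

For one fixed matrix $A$ and a standard Gaussian $x_0$, one has $\PP(\|Ax_0\|<\eps\|A\|)\le\eps$. Bounds of this kind underlie randomized norm estimation \cite{Dix}. Summing over $N$ times gives $N\eps$, which says nothing about an infinite horizon. Theorem~\ref{thm1.2} replaces $N$ by $e\,d\log(1/\eps)$.

\begin{cor}\label{cor1.3}
The following statements hold for every System \eqref{eq1.2}.
\begin{enumerate}
\item[$(1)$] There is a set $E\subset\R^d$ of Hausdorff dimension at most $d-1$ such that, for each $x\notin E$, almost surely there exists $c>0$ with $\|P_nx\|\ge c\,\rho(P_n)$ for all $n$.
\item[$(2)$] Let $x_0$ be an independent standard Gaussian vector and $0<\eps\le e^{-2}$. Outside an event of probability at most $e\,d\,\eps\log(1/\eps)$, every $n$ with $\|x_n\|<\eps$ satisfies $\rho(P_n)<1$.
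\end{enumerate}
\end{cor}

Statement (2) has a meaning for control. Switch an unknown system independently at random from a Gaussian initial state. If the state ever enters the $\eps$-ball, repeat the word used so far periodically. The probability that this procedure produces a law which fails to stabilize the whole system is at most $e\,d\,\eps\log(1/\eps)$.

Our second theorem describes the behavior of typical pairs.

\begin{theorem}\label{thm1.4}
Let $S_1,\dotsc,S_K$ be nonsingular, and consider Bernoulli switching with top Lyapunov exponent $\lambda$. For almost every law $\sigma$ the following hold.
\begin{enumerate}
\item[$(1)$] If $\lambda<0$, every pair is asymptotic.
\item[$(2)$] If $\lambda=0$ and there is a stable word, then $\liminf_n\|P_n\|=0$, and there is a proper subspace $V(\sigma)\subset\R^d$ such that every pair with $x_0-y_0\notin V(\sigma)$ is scrambled.
\item[$(3)$] In all other cases, Lebesgue-almost every pair is separated.
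\end{enumerate}
In particular, the almost everywhere chaotic laws have probability one if $\lambda=0$ and there is a stable word, and probability zero otherwise.
\end{theorem}

Thus, for this notion of chaos, the stable word of \cite{DHHX} is necessary. Their expanding word is not, as Example~\ref{ex4.4} shows.

\subsection{Outline}

Section~\ref{sec2} compares Theorem~\ref{thm1.2} with earlier results and gives three examples which limit possible improvements. Theorem~\ref{thm1.2} and Corollary~\ref{cor1.3} are proved in Section~\ref{sec3}, and Theorem~\ref{thm1.4} in Section~\ref{sec4}. Section~\ref{sec5} records what remains open.

\section{Trajectories versus products}\label{sec2}

\subsection{The comparison of Guivarc'h and Raugi}\label{sec2.1}

A semigroup of matrices is \emph{strongly irreducible} if it preserves no finite union of nonzero proper subspaces. It is \emph{proximal} if some scalar multiples of its elements converge to a matrix of rank one.

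For nonsingular i.i.d.\ matrices generating a strongly irreducible semigroup, a basic result going back to Guivarc'h and Raugi \cite{GR} (see \cite[Proposition~III.3.2]{BL}) states that for each $x\ne0$,
\begin{equation}\label{eq2.1}
\inf_n\frac{\|P_nx\|}{\|P_n\|}>0\quad\text{almost surely}.
\end{equation}
Aoun and Guivarc'h \cite{AG} treat reducible semigroups, for $x$ outside an invariant subspace, under a logarithmic moment condition and simplicity of the top exponent. Quantitative comparisons under strong irreducibility appear in the work of P\'eneau \cite{Pen} and of Aoun, Brofferio and Peign\'e \cite{ABP1}. Their constants depend on the distribution. Without structural assumptions, the theorems of Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen} compare $\|P_nx\|$ with $\|P_n\|$ up to a factor $e^{o(n)}$, again under a moment condition. This precision cannot distinguish scrambled pairs from separated ones.

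The closest results we know for reducible products with a repeated top exponent concern critical affine recursions. They are the local contraction theorem of Babillot, Bougerol and \'Elie \cite{BBE} on the line, and its recent extension \cite{ABP2} to strongly irreducible, proximal linear parts with second logarithmic moments.

Theorem~\ref{thm1.2} needs none of these assumptions. In exchange, it uses the spectral radius instead of the norm, and a typical vector instead of every vector. The next two propositions show that both changes are forced.

\begin{prop}\label{prop2.1}
There is a Bernoulli-switched system of four matrices in $\mathrm{SL}(3,\R)$ such that, for Lebesgue-almost every $x$, almost surely $\|P_nx\|$ is bounded along a sequence of times at which $\|P_n\|\to\infty$.
\end{prop}

\begin{proof}
Write $x=(t,y)\in\R\times\R^2$, and choose uniformly among the four shears $(t,y)\mapsto(t\pm y_i,y)$, $i=1,2$. Then $P_nx=(t+\langle z_n,y\rangle,y)$, where $z_n$ is the simple random walk on $\mathbb{Z}^2$, and $\|P_n\|\ge\|z_n\|$.

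Suppose that $y_1,y_2$ are rationally independent. The centered walk $\langle z_n,y\rangle$ is recurrent by the Chung--Fuchs theorem, and its steps generate a dense subgroup of $\R$. So it almost surely takes infinitely many distinct values in $[-1,1]$. At the corresponding times $z_n$ is unbounded, whereas $\|P_nx\|\le\|x\|+1$.
\end{proof}

\begin{prop}\label{prop2.2}
For each $d\ge2$ there is a Bernoulli-switched system of nonsingular matrices such that almost surely
\[
\inf_n\frac{\|P_nx\|}{\rho(P_n)}=\min_{1\le i\le d}|\langle e_i,x\rangle|\qquad\text{for all }x\in\R^d,
\]
where $e_1,\dotsc,e_d$ is the standard basis. For this system, a standard Gaussian $x_0$ and $0<\eps\le e^{-2}$, the probability in \eqref{eq1.3} is at least $1-e^{-d\eps/2}$. Moreover, the dimension $d-1$ in Corollary~\ref{cor1.3} cannot be lowered.
\end{prop}

\begin{proof}
Take diagonal matrices whose diagonal entries are independent and uniform on $\{2,1/2\}$. The diagonal entries of $P_n$ are $2^{Z_n^i}$, for independent simple random walks $Z^1,\dotsc,Z^d$. For each $i$, the tail event
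\[
\limsup_{n\to\infty}\ \min_{j\ne i}\,(Z_n^i-Z_n^j)=\infty
\]
has positive probability by the central limit theorem, and hence probability one. This gives the inequality ``$\le$'' in the formula, and the opposite inequality is clear. The last two assertions follow, since a standard normal variable lies in $(-\eps,\eps)$ with probability at least $\eps/2$, and the infimum vanishes on the coordinate hyperplanes.
\end{proof}

\subsection{Ergodic switching without independence}\label{sec2.2}

Every matrix in $\mathrm{SL}(2,\R)$ has spectral radius at least one. The following example therefore shows that the conclusions of Theorem~\ref{thm1.2} and Theorem~\ref{thm1.4}(3) fail for general ergodic measures.

\begin{prop}\label{prop2.3}
Let $R$ be the rotation of the plane by an irrational multiple of $\pi$, and let $H=\operatorname{diag}(2,1/2)$. For the system $\{R,R^{-1},H,H^{-1}\}$ there is an ergodic shift-invariant probability measure under which almost every law is chaotic.
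\end{prop}

\begin{proof}
For $j\ge1$, let $U_j$ be the set of laws such that every unit vector $x$ satisfies $\|P_nx\|<1/j$ and $\|P_{n'}x\|>j$ for some $n,n'$. By compactness of the circle, $U_j$ is open. Every law in $\bigcap_jU_j$ is chaotic.

Call a word \emph{null} if its product is $I$. For each $j$ there is a null word $v_j$ such that all laws beginning with $v_j$ lie in $U_j$. To construct it, fix $b$ with $2^b>j$. For $a=0,1,\dotsc,A$ in turn, apply $R^a$, then $H^b$, then $H^{-b}$, then $R^{-a}$. Each $H^bR^a$ occurs as an initial product, so a large $A$ suffices by minimality of the rotation.

Let $m_w$ be the invariant probability measure on the shift orbit of $www\dotsm$. Let $\mathcal M$ be the weak closure of $\{m_w: w\text{ null}\}$, a compact metrizable space. The ergodic measures form a $G_\delta$ subset of $\mathcal M$, which is dense because it contains every $m_w$. We claim that each of the open sets
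\[
\mathcal M_{i,j}=\{m\in\mathcal M: m(U_j)>1-1/i\}
\]
is dense as well.

Given a null word $w$, choose an integer $C$ such that $\|Q^{\pm1}\|\le C$ for the product $Q$ of every final segment of $w$. Consider the periodic law with null period $w^Nv_{Cj}$. Each of its shifts that starts inside the block $w^N$ belongs to $U_j$. So the measures $m_{w^Nv_{Cj}}$ converge to $m_w$ as $N\to\infty$, and the mass they give to $U_j$ tends to one. This proves the claim. By Baire's theorem some ergodic measure lies in all the sets $\mathcal M_{i,j}$.
\end{proof}

\section{The maximal inequality}\label{sec3}

The proof of Theorem~\ref{thm1.2} uses Furstenberg's construction of martingales from a stationary measure \cite{Fur}. We apply it to a negative power of order $s<1$, a device familiar from localization theory \cite{AM}. Estimates obtained from a stationary measure normally deteriorate when the measure concentrates near a subspace. We avoid this by adapting the Euclidean structure to the measure, which costs nothing because the spectral radius is invariant under conjugation. The resulting bound is uniform, so it passes to arbitrary distributions by approximation.

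The adapted structure is Lewis's position \cite{Lew}, extended to exponents below one by Schechtman and Zvavitch \cite{SZ}. We include the short proof of its existence.

\begin{lem}\label{lem3.1}
Let $0<s<1$, and let $\nu$ be a probability measure on the unit sphere of $\R^d$ which is not carried by a proper subspace. There exists $T\in\GL(d,\R)$ such that
\[
\int\|Tv\|^s\,d\nu(v)=1\qquad\text{and}\qquad\int\|TAv\|^s\,d\nu(v)\ge\frac{\rho(A)^s}{d}\quad\text{for all }A\in\R^{d\times d}.
\]
\end{lem}

\begin{proof}
The function $J(T)=\int\|Tv\|^sd\nu(v)$ is continuous, homogeneous of degree $s$, and positive for $T\ne0$. Hence $J(T)\ge c\|T\|^s$ for some $c>0$, and $J$ attains its minimum on $\{\det T=1\}$. Let $T$ be a minimizer, and put $u(v)=Tv/\|Tv\|$.

For a symmetric matrix $Z$ of trace zero, differentiating $J(e^{tZ}T)$ at $t=0$ gives
\[
\int\langle Zu(v),u(v)\rangle\,\|Tv\|^s\,d\nu(v)=0 .
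\]
So the symmetric matrix $\int u(v)u(v)^{\top}\|Tv\|^sd\nu(v)$ is a multiple of the identity. Its trace is $J(T)$. After multiplying $T$ by a positive scalar, we have $J(T)=1$ and
\begin{equation}\label{eq3.1}
\int\langle u(v),w\rangle^2\,\|Tv\|^s\,d\nu(v)=\frac1d\qquad\text{for every unit vector }w.
\end{equation}

Given $A$, put $B=TAT^{-1}$, and let $w$ be a unit right singular vector for the largest singular value of $B$. Then
\[
\|TAv\|=\|Bu(v)\|\,\|Tv\|\ge\|B\|\,|\langle u(v),w\rangle|\,\|Tv\| .
\]
Now $\|B\|\ge\rho(B)=\rho(A)$, and $|t|^s\ge t^2$ for $|t|\le1$. Raising the last display to the power $s$ and applying \eqref{eq3.1} proves the lemma.
\end{proof}

\begin{lem}\label{lem3.2}
Inequality \eqref{eq1.3} holds if $X_1$ is almost surely nonsingular and its distribution dominates a positive multiple of the Haar measure of the orthogonal group.
\end{lem}

\begin{proof}
We may assume that $I_s(x_0)<\infty$. By dominated convergence, the transition operator of the Markov chain $v\mapsto X_1^{\top}v/\|X_1^{\top}v\|$ on the unit sphere preserves continuous functions. The chain therefore has a stationary probability measure $\nu$. By the hypothesis, $\nu$ dominates a positive multiple of the uniform measure. Let $T$ be given by Lemma~\ref{lem3.1}, and define
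\[
F(v,x)=\frac{\|Tv\|^s}{|\langle v,x\rangle|^s}\in(0,\infty]\quad(v\ne0),\qquad
M_n=\int F(P_n^{\top}v,x_0)\,d\nu(v).
\]
Tonelli's theorem gives
\[
\E M_0=\int\|Tv\|^s\,\E|\langle v,x_0\rangle|^{-s}\,d\nu(v)\le I_s(x_0).
\]

Let $\mathcal F_n$ be the $\sigma$-algebra generated by $x_0,X_1,\dotsc,X_n$, and let $\mu$ be the distribution of $X_1$. We have $P_{n+1}^{\top}=P_n^{\top}X_{n+1}^{\top}$, and $F(v,x)$ is unchanged when $v$ is rescaled. Independence of $X_{n+1}$ from $\mathcal F_n$ and stationarity of $\nu$ thus yield
\[
\E(M_{n+1}\mid\mathcal F_n)=\iint F\Bigl(P_n^{\top}\frac{g^{\top}v}{\|g^{\top}v\|},\,x_0\Bigr)\,d\mu(g)\,d\nu(v)=M_n .
\]
So $(M_n)$ is a nonnegative martingale.

For a unit vector $v$ we have $|\langle P_n^{\top}v,x_0\rangle|=|\langle v,x_n\rangle|\le\|x_n\|$. Lemma~\ref{lem3.1} with $A=P_n^{\top}$ therefore gives
\[
M_n\ge\frac1{\|x_n\|^s}\int\|TP_n^{\top}v\|^s\,d\nu(v)\ge\frac{\rho(P_n)^s}{d\,\|x_n\|^s}.
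\]
On the event in \eqref{eq1.3} we thus have $\sup_nM_n>\eps^{-s}/d$. By Doob's maximal inequality, this has probability at most $d\,\eps^s\,\E M_0\le d\,I_s(x_0)\,\eps^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.2}]
Let the matrices $O_n$ be Haar distributed on the orthogonal group, and let the numbers $\xi_n$ be uniform on $(0,1)$. Take all of them independent of each other and of $x_0,X_1,X_2,\dotsc$. For $k\ge2$ set
\[
X_n^{(k)}=\begin{cases}O_n&\text{if }\xi_n<1/k,\\ X_n+(\xi_n/k)I&\text{otherwise.}\end{cases}
\]
Since $X_n$ has finitely many eigenvalues, $X_n^{(k)}$ is almost surely nonsingular. So Lemma~\ref{lem3.2} applies to the i.i.d.\ sequence $(X_n^{(k)})_{n\ge1}$.

For each $n$ we have $X_n^{(k)}\to X_n$ as $k\to\infty$. The spectral radius is continuous. Hence, if the strict inequality $\|P_nx_0\|<\eps\rho(P_n)$ holds for some $n$, it also holds for the perturbed products, with the same $n$, for all large $k$. Fatou's lemma now gives \eqref{eq1.3}.

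If $x_0$ is standard Gaussian and $\gamma$ is a standard normal variable, then $I_s(x_0)$ equals
\[
\kappa_s:=\E|\gamma|^{-s}=\frac{2^{1-s/2}}{\sqrt\pi}\cdot\frac{\Gamma((3-s)/2)}{1-s}.
\]
For $1/2\le s<1$ this is at most $1/(1-s)$, because $\Gamma\le1$ on $[1,2]$ and $2^{3/4}<\sqrt\pi$. For $\eps\le e^{-2}$, choose $s=1-1/\log(1/\eps)$. Then $\eps^s=e\,\eps$, and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1.3}]
Statement (2) is immediate from Theorem~\ref{thm1.2}.

For (1), let $E$ be the Borel set of those $x$ for which the conclusion fails with positive probability. Suppose that its dimension exceeds $d-1$. Frostman's lemma \cite[Theorem~8.8]{Mat} gives $\delta\in(0,1)$ and a compactly supported probability measure $\eta$ on $E$ under which all balls of radius $t$ have mass $O(t^{d-1+\delta})$.

For a unit vector $v$ and $t\le1$, the part of the slab $\{x:|\langle v,x\rangle|\le t\}$ in the support of $\eta$ is covered by $O(t^{1-d})$ such balls. The slab thus has mass $O(t^{\delta})$, uniformly in $v$. Consequently a vector $x_0$ with distribution $\eta$ has $I_s(x_0)<\infty$ for $0<s<\delta$. Letting $\eps\to0$ in \eqref{eq1.3} and using Fubini's theorem, we obtain $\eta(E)=0$, a contradiction.
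\end{proof}

Since Theorem~\ref{thm1.2} requires no irreducibility, it applies to every exterior power. This brings in the remaining eigenvalues. Let $\rho_1(A)\ge\dotsb\ge\rho_d(A)$ be the moduli of the eigenvalues of $A$.

\begin{cor}\label{cor3.3}
In System \eqref{eq1.2}, let $1\le k\le d$, and let $y_1,\dotsc,y_k$ be standard Gaussian vectors, independent of each other and of $(X_n)$. For $0<s<1$ and $\eps>0$,
\[
\PP\bigl(\|P_ny_1\wedge\dotsb\wedge P_ny_k\|<\eps\,\rho_1(P_n)\dotsm\rho_k(P_n)\text{ for some }n\bigr)\le\binom dk\kappa_s^k\,\eps^s .
\]
\end{cor}

\begin{proof}
We apply Theorem~\ref{thm1.2} to the matrices $\bigwedge^kX_n$. It suffices to show that $I_s(y_1\wedge\dotsb\wedge y_k)\le\kappa_s^k$.

If a linear map $B\ne0$ has singular values $b_i$, then $\|By_1\|^2$ is distributed as $\sum b_i^2\gamma_i^2$, with the $\gamma_i$ standard normal. Convexity of $t\mapsto t^{-s/2}$ gives $\E\|By_1\|^{-s}\le\kappa_s\|B\|_{\mathrm{HS}}^{-s}$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Applying this to one variable at a time, we get $\E|f(y_1,\dotsc,y_k)|^{-s}\le\kappa_s^k\|f\|_{\mathrm{HS}}^{-s}$ for every nonzero multilinear form $f$. For a unit vector $\omega\in\bigwedge^k\R^d$, the form $\langle\omega,y_1\wedge\dotsb\wedge y_k\rangle$ has Hilbert--Schmidt norm $\sqrt{k!}\ge1$.
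\end{proof}

\begin{remark}\label{rem3.4}
The bounds of Theorem~\ref{thm1.2} also hold in continuous time. Let $(P_t)_{t\ge0}$ be a right-continuous matrix process, independent of $x_0$, such that $(P_{nh})_{n\ge0}$ has the form \eqref{eq1.2} for every $h>0$. The fundamental solution of a linear stochastic differential equation with constant coefficients is an example. The events in \eqref{eq1.3} for $h=2^{-j}$ increase to the event that $\|P_tx_0\|<\eps\rho(P_t)$ for some real $t\ge0$, and the bound does not depend on $h$.
\end{remark}

\section{A zero exponent and a stable word imply chaos almost everywhere}\label{sec4}

The critical case of Theorem~\ref{thm1.4}(3) will follow from Corollary~\ref{cor1.3}, so the main task is statement (2). When the system is reducible, all diagonal blocks of the product have to be small at the same time, and small enough to compensate for the off-diagonal blocks. We achieve this by planting about $\sqrt n$ copies of a stable word in a random word of length $n$. The planted word has a density with bounded second moment with respect to the original one.

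We begin with two estimates which are essentially known. They rest on the following published results, where $W$ is a Euclidean space and $\Sigma\subset\GL(W)$ is a strongly irreducible semigroup.

\begin{enumerate}
\item[(F1)] There are an integer $\ell\ge1$ and a strongly irreducible, proximal representation $\phi$ of $\Sigma$ on a subquotient of $\bigwedge^\ell W$ such that $\log\|\phi(g)\|-\ell\log\|g\|$ is bounded on $\Sigma$. This is due to Benoist and Quint \cite[Lemma~4.13]{BQ1}.
\item[(F2)] Suppose that $\Sigma$ is also proximal and is generated by the support of a probability measure $\mu$. Suppose that $\mu$ has an \emph{exponential moment}, meaning that $\int(\|g\|^\alpha+\|g^{-1}\|^\alpha)\,d\mu(g)<\infty$ for some $\alpha>0$. Then the $\mu$-stationary probability measure $\nu$ on the projective space of $W$ satisfies
\[
\sup_{\|v\|=1}\int|\langle v,w\rangle|^{-s}\,d\nu(w)<\infty\quad\text{for some }s>0,
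\]
where lines are represented by unit vectors $w$. This is due to Guivarc'h \cite{Gui}; see also \cite[Theorem~14.1]{BQ2}.
\end{enumerate}

\begin{lem}\label{lem4.1}
Let $B_1,B_2,\dotsc$ be i.i.d.\ in $\GL(W)$, with an exponential moment and top Lyapunov exponent $\lambda_W$. Suppose that the support of their distribution generates a strongly irreducible semigroup. Then there is $C>0$ such that $Q_n=B_n\dotsm B_1$ satisfies
\[
\E\log\|Q_n\|\le n\lambda_W+C\qquad\text{and}\qquad\Var\log\|Q_n\|\le Cn\qquad(n\ge0).
\]
\end{lem}

\begin{proof}
By (F1) we may assume that the semigroup is proximal. Let $w$ be a unit vector, independent of $(B_n)$, whose direction has the stationary distribution. For every matrix $g$ there is a unit vector $v$, depending only on $g$, with $\|gw\|\ge\|g\|\,|\langle v,w\rangle|$. By (F2) there is thus a constant $C_0$ such that
\begin{equation}\label{eq4.1}
\E\bigl(\log\|Q_n\|-\log\|Q_nw\|\bigr)^2\le C_0^2\qquad\text{for all }n .
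\end{equation}
By stationarity, $\E\log\|Q_nw\|=n\,\E\log\|B_1w\|$. Together with \eqref{eq4.1}, this shows that $\E\log\|B_1w\|=\lambda_W$ and proves the first estimate.

Write $Q_{m+n}=Q'Q_m$ and $w'=Q_mw/\|Q_mw\|$, so that
\[
\log\|Q_{m+n}w\|=\log\|Q'w'\|+\log\|Q_mw\| .
\]
The vector $w'$ is independent of $Q'$, and its direction has the stationary distribution. Three applications of \eqref{eq4.1} show that $\log\|Q_{m+n}\|$ is within $3C_0$, in $L^2$, of the sum of the independent variables $\log\|Q'\|$ and $\log\|Q_m\|$. Hence the standard deviation $t_n$ of $\log\|Q_n\|$ obeys
\[
t_{m+n}\le(t_m^2+t_n^2)^{1/2}+3C_0 .
\]
Taking $m=n$ gives $t_{2^j}=O(2^{j/2})$. The binary expansion of $n$ then gives $t_n=O(\sqrt n)$.
\end{proof}

\begin{lem}\label{lem4.2}
In the setting of Theorem~\ref{thm1.4}, suppose that $\lambda=0$ and that there is a stable word. Then $\liminf_n\|P_n\|=0$ almost surely.
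\end{lem}

\begin{proof}
Since the matrices are nonsingular, the event in question is shift invariant. By ergodicity it is enough to show that it has positive probability.

\smallskip
\emph{Step 1: reduction to strongly irreducible blocks.} Let $\Sigma$ be the semigroup generated by $S_1,\dotsc,S_K$. Its Zariski closure $G$ in $\GL(d,\R)$ is a group. The Zariski identity component $G^\circ$ is a normal subgroup of finite index, and $\Sigma\cap G^\circ$ is Zariski dense in $G^\circ$.

Let $0=\tau_0<\tau_1<\dotsb$ be the times at which $P_n\in G^\circ$. These are the return times of a random walk on the finite group $G/G^\circ$, so $\tau_1$ has an exponential tail. The matrices $B_j=P_{\tau_j}P_{\tau_{j-1}}^{-1}$ are therefore i.i.d.\ with an exponential moment. Their values generate $\Sigma\cap G^\circ$, and their top exponent is $\lambda\,\E\tau_1=0$. Put $Q_n=B_n\dotsm B_1=P_{\tau_n}$.

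Choose an orthonormal basis in which $G^\circ$ is block upper triangular, with $r$ irreducible diagonal blocks. Write $g^{(i)}$ for the $i$th diagonal block of $g$. The semigroup $\Sigma\cap G^\circ$ is strongly irreducible in each block. Indeed, a finite union of subspaces preserved by it is preserved by $G^\circ$, and the connected group $G^\circ$ then preserves each maximal member of the union.

Each diagonal block has top exponent at most zero. So Lemma~\ref{lem4.1} provides $C>0$ with
\begin{equation}\label{eq4.2}
\E\log\|Q_n^{(i)}\|\le C,\qquad\Var\log\|Q_n^{(i)}\|\le Cn\qquad(n\ge0,\ 1\le i\le r).
\end{equation}

A suitable power of the stable word has a product $D\in G^\circ$ with $\|D\|\le e^{-2C-1}$. Cut this power at the times when its initial products lie in $G^\circ$. We obtain a string $\mathbf c=(c_1,\dotsc,c_m)$ of matrices with
\[
c_m\dotsm c_1=D\qquad\text{and}\qquad q:=\PP\bigl((B_1,\dotsc,B_m)=\mathbf c\bigr)>0 .
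\]

\smallskip
\emph{Step 2: planting the string.} Let $a$ and $L$ be positive integers, and put $N=aL$. Divide $B_1,\dotsc,B_{mLN}$ into $N$ consecutive \emph{windows}, each made of $L$ consecutive \emph{slots} of $m$ matrices. Independently in each window, choose one slot uniformly and overwrite it with $\mathbf c$. Let $\PP'$ be the distribution of the resulting sequence.

For one window, the density of the new distribution with respect to the old one is the number of slots equal to $\mathbf c$, divided by $qL$. Under the old distribution this number is binomial, so the density has second moment
\[
1+\frac{1-q}{qL}\le e^{1/(qL)} .
\]
The density for all $N$ windows thus has second moment at most $e^{a/q}$. By the Cauchy--Schwarz inequality, every event $\mathcal A$ concerning these $mLN$ matrices satisfies
\begin{equation}\label{eq4.3}
\PP(\mathcal A)\ge e^{-a/q}\,\PP'(\mathcal A)^2 .
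\end{equation}

\smallskip
\emph{Step 3: estimates for the windows.} Let $V_1,\dotsc,V_N$ be the products over the windows after planting. They are i.i.d. Conditionally on the chosen slot, $V_j=Q''DQ'$, where $Q'$ and $Q''$ are independent products of unmodified matrices, of total length less than $mL$.

Let $\zeta_j^{(i)}$ be $\log\|(Q')^{(i)}\|+\log\|(Q'')^{(i)}\|$ minus its conditional mean given the slot. By \eqref{eq4.2}, that mean is at most $2C$. For each $i$, the variables $\zeta_1^{(i)},\dotsc,\zeta_N^{(i)}$ are i.i.d.\ and centered, with variance at most $CmL$. The choice of $D$ gives
\begin{equation}\label{eq4.4}
\log\|V_j^{(i)}\|\le\zeta_j^{(i)}-1 .
\end{equation}
By Kolmogorov's maximal inequality, the bounds
\begin{equation}\label{eq4.5}
\bigl|\zeta_1^{(i)}+\dotsb+\zeta_k^{(i)}\bigr|\le\frac N{8r}\qquad(1\le k\le N,\ 1\le i\le r)
\end{equation}
hold outside an event of probability at most $64r^3Cm/a$.

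Next, let $b$ and $\beta$ be the mean and the variance of $\log^+\|B_1\|$, and suppose that $a\ge16rbm$. Since $\|D\|\le1$, the number $\log\|V_j\|$ is at most the sum of $\log^+\|B_n\|$ over the $j$th window before planting. This sum has mean $bmL\le N/(16r)$ and variance $\beta mL$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq4.6}
\log\|V_j\|\le\frac N{8r}\qquad(1\le j\le N)
\end{equation}
outside an event of probability at most $256r^2\beta m/a$.

We now fix $a$, independently of $L$, so large that \eqref{eq4.5} and \eqref{eq4.6} hold together with probability at least $1/2$.

\smallskip
\emph{Step 4: the whole product.} Assume \eqref{eq4.5} and \eqref{eq4.6}, and expand $V_N\dotsm V_1$ in blocks. The terms are indexed by the monotone sequences of $N+1$ block indices, so there are at most $(N+2)^r$ of them.

Each term has fewer than $r$ off-diagonal factors. By \eqref{eq4.6}, the product of their norms is at most $e^{N/8}$. The other factors number at least $N-r$ and form at most $r$ runs, each within a single diagonal block. By \eqref{eq4.4} and \eqref{eq4.5}, a run of length $k$ has norm at most $e^{-k+N/(4r)}$. Each term therefore has norm at most $e^{N/8-(N-r)+N/4}\le e^{r-N/2}$.

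By \eqref{eq4.3}, we conclude that for every $L$,
\[
\PP\bigl(\|Q_{mLN}\|\le(N+2)^re^{r-N/2}\bigr)\ge\tfrac14e^{-a/q}.
\]
With probability at least $\frac14e^{-a/q}$, infinitely many of these events occur, and then $\liminf_n\|P_n\|=0$.
\end{proof}

\begin{lem}\label{lem4.3}
In the setting of Theorem~\ref{thm1.4}, suppose that there is a stable word and that $\sup_n\|P_n\|<\infty$ with positive probability. Then $\lambda<0$.
\end{lem}

\begin{proof}
Choose $M$ such that the set $\mathcal B$ of laws with $\sup_{n\ge0}\|P_n\|\le M$ has positive probability. Choose a word $w$, of length $h$, whose product has norm at most $1/(2M)$. Let $\mathcal C$ be the set of laws that consist of $w$ followed by a law in $\mathcal B$. Then $\PP(\mathcal C)>0$, and on $\mathcal C$ we have $\|P_n\|\le1/2$ for all $n\ge h$.

By the ergodic theorem, the shifts of almost every law visit $\mathcal C$ with positive frequency. Keeping every $h$th visit, we obtain times $n_1<n_2<\dotsb$ with $n_{k+1}-n_k\ge h$ and $n_k=O(k)$. They satisfy $\|P_{n_{k+1}}\|\le\frac12\|P_{n_k}\|$, so $\lambda<0$.
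\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.4}]
The behavior of a pair depends only on $z=x_0-y_0$. Statement (1) holds because $\lambda<0$ gives $\|P_n\|\to0$ almost surely.

Under the hypotheses of (2), Lemmas~\ref{lem4.2} and \ref{lem4.3} give $\liminf_n\|P_n\|=0$ and $\sup_n\|P_n\|=\infty$ almost surely. The subspace $V(\sigma)=\{z:\sup_n\|P_nz\|<\infty\}$ is then proper, and every $z\notin V(\sigma)$ corresponds to scrambled pairs.

In case (3), either $\lambda>0$ or there is no stable word. If $\lambda>0$, the multiplicative ergodic theorem \cite{Ose} shows that almost surely $\|P_nz\|\to\infty$ for all $z$ outside a proper subspace. Since $P_nz$ never vanishes for such $z$, the corresponding pairs are separated. If there is no stable word, then $\rho(P_n)\ge1$ for all $n$. Corollary~\ref{cor1.3}(1) and Fubini's theorem then show that almost surely $\inf_n\|P_nz\|>0$ for Lebesgue-almost every $z$.
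\end{proof}

\begin{example}\label{ex4.4}
Take $R$ and $H$ as in Proposition~\ref{prop2.3}, each with probability $1/2$. By Furstenberg's theorem \cite{Fur}, their top exponent $\lambda_0$ is positive. Put $S_1=e^{-\lambda_0}R$ and $S_2=e^{-\lambda_0}H$. Then $\lambda=0$ and $\rho(S_1)<1$, so almost every law scrambles all pairs whose difference avoids one line.

This system is not covered by \cite[Theorem~1.2]{DHHX}. Every product has determinant less than one, so no word expands all vectors. Moreover, the second exponent is $-2\lambda_0$, so almost no law scrambles every pair.
\end{example}

\section{Concluding remarks}\label{sec5}

For i.i.d.\ matrices, the trajectory of a typical state stays above a constant multiple of the spectral radius of the product at all times. The tail of this constant can be bounded without any knowledge of the distribution of the matrices. Under Bernoulli switching among finitely many nonsingular matrices, it follows that the fate of almost every pair is decided by two data: the sign of the top Lyapunov exponent and the existence of a stable word.

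Two questions remain. First, Theorem~\ref{thm1.2} and Proposition~\ref{prop2.2} differ by a factor of order $\log(1/\eps)$, and we do not know whether it can be removed. Second, we have bounded only the dimension of the exceptional set in Corollary~\ref{cor1.3}(1). We do not know whether, for nonsingular matrices, this set always lies in a finite union of proper subspaces.

\end{document}
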